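# Discounted Hybrid RL: Offline and Online Data Together Do Not Reduce RL to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2022) showed that offline data covering a good policy reduces finite-horizon reinforcement learning to least squares regression, given Bellman completeness and low bilinear rank. Their experiments on Montezuma's Revenge use a discounted version of their algorithm, Hy-Q, which their theorem does not cover. We show that under discounting the reduction is impossible for every algorithm. We construct problems with a Bellman complete class, expert offline data and a simulator, on which constant accuracy requires exponentially many samples or regression queries. The bilinear rank is at most 4 on the per-step distributions of all greedy policies, and it is polynomial on the discounted occupancies of *all* policies. In an explicit version, regression takes polynomial time while learning is NP-hard. The bound is tight: if the rank is also bounded for policies assembled from $k$ greedy pieces, the best efficiently attainable error is $\Theta(\gamma^k)$. Finally, we give an eight-dimensional linear MDP on which discounted Hy-Q with greedy rollouts cycles between two suboptimal policies forever.

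## 1 Introduction

In hybrid RL, the learner has an offline dataset and can also interact with the environment. The main theoretical case for this setting is computational. With general function approximation, online methods typically need optimism and offline methods need pessimism, and both lead to hard optimization problems. Song et al. (2022) showed that a hybrid learner needs neither. Their algorithm, Hy-Q, runs fitted Q-iteration (FQI) on the pooled data and acts greedily. If the value class is Bellman complete and the bilinear rank is small, Hy-Q competes with every policy covered by the offline data.

That theorem concerns a finite horizon, with a separate function fitted at each step. Practical methods, including the one Song et al. run on Montezuma's Revenge, use a discount factor and a single value function. The choice between the two formulations usually affects only polynomial factors in the horizon, so one might expect the theorem to carry over.

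In this paper we show that its statistical content carries over and its computational content does not. There are two direct ways to transcribe the rank assumption: one can bound the rank on discounted occupancies, or on the distribution at each time step of the stationary greedy policies. Under either one, polynomially many samples suffice. Our main result is a family of problems that satisfies both, the first even for all history-dependent policies, and on which every regression-based learner has exponential cost. The lower bound holds for any fixed discount factor $\gamma\ge 3/4$. The learner may query a simulator, invent its own regression labels, and return any policy.

The same construction shows how much more must be assumed. One can truncate the problem after $k$ steps and run finite-horizon Hy-Q. This requires low rank for policies that use $k$ different greedy rules in succession, and it incurs error $2\gamma^k$. We show that under this stronger assumption no efficient learner attains error $\gamma^k/200$. Truncation is therefore optimal up to a constant factor.

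## 2 Related Works

**Hybrid RL.** Lower bounds for hybrid learning are given by Xie et al. (2021), Nguyen-Tang and Arora (2025), and Huang et al. (2025). These are statistical bounds of polynomial size. Zhou et al. (2024) obtain discounted guarantees for hybrid policy gradient methods, using completeness for policy evaluation operators. We use the optimality operator, as Hy-Q does.

**Computational lower bounds.** Kane et al. (2022) prove NP-hardness of RL with linear optimal values. Golowich et al. (2024) show that regression does not suffice for online RL in block MDPs, and Rohatgi and Foster (2025) study which oracles do. None of these hardness results gives the learner data covering an optimal policy. With such data, completeness and low rank, the Hy-Q theorem rules out hardness in the finite-horizon setting. We know of no earlier superpolynomial lower bound under the discounted form of these assumptions.

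**FQI under discounting.** Scherrer and Lesner (2012) show that non-stationary policies improve the error propagation of approximate value iteration. Xie and Jiang (2020) observe that FQI does not control the Bellman residual, and they separate per-step from occupancy-based coverage by a horizon factor. The closest work is by Xi and Xie (2026). They show that FQI can cycle under completeness and all-policy coverage, at a cost of $(1-\gamma)^{-2}$ in sample complexity. These gaps are polynomial and concern particular algorithms or analyses. Ours is exponential and holds for all learners.

**Sources of the construction.** One of our components has the "leaking complete graph" dynamics of Wang et al. (2021), which build on Weisz et al. (2021). Those papers use nearly orthogonal vectors to obtain linear realizability. We combine these dynamics with potential-based shaping (Ng et al., 1999) to obtain a Bellman complete class. To keep the expert data uninformative, we use a tie between a covered and an uncovered branch, as in Zhan et al. (2022) and Chen and Jiang (2022). Liu et al. (2026) use a related near-tie in an offline lower bound.

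## 3 Preliminaries

We consider a finite MDP with rewards $r(s,a)\in[0,1]$, transition kernel $P$, initial distribution $d_0$ and discount factor $\gamma$. Action sets may depend on the state. Policies may be randomized and history dependent. We write $J(\pi)=\mathbb E\sum_t\gamma^tr_t$ and $J^\star=\max_\pi J(\pi)$. The law of $(s_t,a_t)$ under $\pi$ is $d_t^\pi$, and the occupancy is $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$. For a function $f$ of state-action pairs, let
$$V_f(s)=\max_af(s,a),\qquad \mathcal Tf(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}V_f(s').$$
The value class $\mathcal F$ consists of $[0,1]$-valued functions and is finite except in Section 5.2.

Offline tuples $(s,a,r,s')$ are i.i.d. with $(s,a)\sim\nu$. We say that $\nu$ *covers* $\pi^e$ with coefficient $C$ if $d^{\pi^e}\le C\nu$. This is a stronger requirement than a bound on the transfer coefficient of Song et al.

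A *regression oracle* takes a nonempty list of state-action pairs with labels and weights, and returns a minimizer of the weighted squared loss over $\mathcal F$. A *simulator* returns a reward and a next state for any pair. The *cost* of a learner is the worst-case total number of offline samples, simulator queries, and pairs submitted to the oracle. Online steps count as simulator queries. The returned policy is evaluated without further access to the oracle or simulator.

## 4 Discounted Hybrid Q-Learning

For a dataset of tuples, write
$$\mathcal L(g;f)=\sum\big(g(s,a)-r-\gamma V_f(s')\big)^2 .$$
We consider three ways to adapt Hy-Q. Each starts with $m$ offline tuples and runs for rounds $i=1,\dots,m$.

**Stationary Hy-Q.** Set $f^i\in\arg\min_g\mathcal L(g;f^{i-1})$ on all data so far. Collect more data with the greedy or $\eta$-greedy policy of $f^i$. This is the discounted algorithm in the appendix of Song et al., with the gradient steps between target updates replaced by an exact fit.

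**Truncated Hy-Q.** Fix $k$ and an arbitrary $f^i_k\in\mathcal F$. For $t=k-1,\dots,0$, set $f_t^i\in\arg\min_g\mathcal L(g;f^i_{t+1})$, using the offline data and the step-$t$ tuples of earlier episodes. Run one episode of the policy $\pi^i$ that is greedy for $f^i_{\min(t,k-1)}$ at time $t$. This is finite-horizon Hy-Q applied to the first $k$ steps.

**Residual Hy-Q.** Set $f^i\in\arg\min_f\max_g[\mathcal L(f;f)-\mathcal L(g;f)]$ on all data so far, as in Antos et al. (2008) and Chen and Jiang (2019). Let $\pi^i$ be greedy for $f^i$, and collect one tuple from $d^{\pi^i}$. This variant solves a min-max problem instead of a regression problem.

## 5 Theoretical Analysis: Low Bilinear Rank under Discounting

We first state the assumptions, and then the lower bound and the matching upper bound.

**Assumption 1 (Realizability and Bellman completeness).** $Q^\star\in\mathcal F$, and $\mathcal Tf\in\mathcal F$ for every $f\in\mathcal F$.

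Let $\Pi_k$ be the set of policies that are greedy for $f_t$ at each time $t$, where $f_0,f_1,\ldots\in\mathcal F$ is a sequence that changes at most $k-1$ times. The changes may occur at any times, and ties may be broken arbitrarily. In particular, $\Pi_1$ contains all stationary greedy policies.

**Definition 1 (Bilinear rank).** A family $\mathcal P$ of state-action distributions has rank at most $d$ if there are maps $X:\mathcal P\to\mathbb R^d$ and $W:\mathcal F^2\to\mathbb R^d$, with $\|X\|_2\le1$ and $\|W\|_2\le\sqrt d$, such that
$$\mathbb E_\mu[g-\mathcal Tf]=\langle X(\mu),W(g,f)\rangle\qquad\text{for all }\mu\in\mathcal P,\ f,g\in\mathcal F .$$
The *occupancy rank* is the rank of $\{d^\pi:\pi\text{ any policy}\}$. The *$k$-piece rank* is the rank of $\{d_t^\pi:\pi\in\Pi_k,\ t\ge0\}$.

A literal transcription of the bilinear model (Du et al., 2021; Song et al., 2022) would consider only $g=f$ and stationary greedy policies. Asking for more strengthens the lower bound.

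**Theorem 1 (Hardness).** *Fix $\gamma\in[3/4,1)$ and $k\ge1$. For each $n\ge5$ and each pair $\varphi,\kappa:\{0,1\}^n\to\{0,1\}$ with $\varphi\not\equiv0$, there are an MDP $M_{\varphi,\kappa}$, an offline distribution $\nu$ and a class $\mathcal F=\mathcal F_\varphi$ such that:*

- *Assumption 1 holds and $\log|\mathcal F|=O(k+n^3)$;*
- *$\nu$ is the occupancy of an optimal policy, so $C=1$;*
- *the occupancy rank is $O(k+n^2)$, and the $k$-piece rank is at most $3k+1$.*

*Call a learner successful on a set of these instances if, on each one, it returns $\hat\pi$ with $J^\star-J(\hat\pi)\le\gamma^k/200$ with probability at least $3/4$. The following hold even for learners that know the construction and have a simulator, with $\kappa$ unknown.*

*(a) Let $\varphi$ be the indicator of an unknown point, and let the oracle return a uniformly random exact minimizer. Every successful learner has cost at least $2^n/40$.*

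*(b) Let $\gamma$ be rational, and let $\varphi$ be a satisfiable CNF formula given to the learner. Members of $\mathcal F$ have polynomial-size encodings from which values and greedy actions are computable in polynomial time. Regression over $\mathcal F$, with labels in $[0,2]$ and weights summing to one, is solvable to additive accuracy $2^{-n}$ in polynomial time. Yet, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner that returns a polynomial-time policy is successful.*

The case $k=1$ rules out both direct discounted versions of the Hy-Q theorem, already at constant accuracy. Part (a) is unconditional and does not rely on adversarial tie-breaking by the oracle. Part (b) shows that the obstruction persists when the class is fully known.

The next result adapts the analysis of Song et al. and the standard analysis of residual minimization. We include it to show that Theorem 1 is tight and that the obstruction is purely computational.

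**Theorem 2 (Upper bounds).** *Suppose Assumption 1 holds and $\nu$ covers $\pi^e$ with coefficient $C$. For $\delta\le1/2$, let $\beta=32\log(k|\mathcal F|^2/\delta)$ and*
$$\varepsilon_m=\sqrt{\frac{C\beta}{(1-\gamma)m}}+\sqrt{\frac{2d(\beta+d)\log(1+m/d)}{m}} .$$
*Each of the following bounds on $\frac1m\sum_i\big(J(\pi^e)-J(\pi^i)\big)$ holds with probability at least $1-\delta$.*

*(a) If the $k$-piece rank is at most $d$, Truncated Hy-Q achieves $2\gamma^k+k\varepsilon_m$. It suffices to minimize each $\mathcal L$ to within an additive $1$.*

*(b) If either rank is at most $d$, Residual Hy-Q achieves $\varepsilon_m/(1-\gamma)$.*

**Corollary 1 (Attainable error).** *Fix $\gamma\ge3/4$ and $k$. Consider problems that satisfy Assumption 1, have both ranks at most $d$, and have an optimal policy covered with coefficient $C$. The best worst-case error attainable by regression-based learners of cost $\mathrm{poly}(d,C,\log|\mathcal F|)$ is $\Theta(\gamma^k)$, with absolute constants.*

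Thus, to guarantee accuracy $\epsilon$, the number of pieces for which low rank must be assumed is $\log_{1/\gamma}(1/\epsilon)\pm O(1/(1-\gamma))$.

**Remark 1 (Actions).** Our instances have exponentially many actions, which the Hy-Q theorem permits. For fixed $\gamma$ and fixed accuracy, superpolynomially many are necessary. With $A$ actions, uniform exploration covers the first $h$ steps of every policy to within a factor $A^h$, and FQI then applies.

### 5.1 Proof Sketch

A fork leads to a *goal* state and to two *decoy* regions. After rescaling, a hidden action at the goal is worth 9, while each decoy is worth 8. The class will have the following property. Any function that reveals the hidden action has many *twins* that agree with it on the queried pairs and do not reveal it. Each twin credits the value 9 to an action $j$ in a decoy that the query does not mention. Regression cannot distinguish a function from its twins, and there are exponentially many choices of $j$.

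The difficulty is to keep the rank low. If twin $j$ simply overvalued action $j$, the average Bellman errors would contain a large identity matrix. We therefore let action $j$ lead to a state $y_j$ that twin $j$ *undervalues*. The two errors form a shaping term, so they cancel under every discounted occupancy.

Completeness threatens this cancellation. The backup of twin $j$ must also belong to the class, and it inherits the dip at $y_j$, which again looks like an identity matrix. To fix this, we make action $j$ available at every decoy state $y_i$. The maximum over actions then raises the value of $y_i$ for $i\ne j$. We choose the transition probabilities so that the dip on the diagonal and these increases off the diagonal together equal
$$9-5\cdot(\text{fraction of coordinates on which codewords }i\text{ and }j\text{ agree}).$$
For a Reed–Solomon code, this matrix has rank $O(n^2)$. One further backup gives the true values on the decoy, so the class is complete.

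Next, inflated values travel toward the fork at one step per backup. We never inflate the same decoy twice in a row. A policy must then change its greedy rule at every step to reach an overvalued action, which keeps the $k$-piece rank low.

Finally, every function in the class assigns the correct value to the fork. We can therefore tie the fork with a bypass that the expert takes, without changing any backup. The action leading to the bypass is an independent coin flip at each of exponentially many start states, so the expert cannot be imitated.

### 5.2 Linear MDPs

In a linear MDP, every per-step distribution has low rank, so truncation works. Even there, the stationary algorithm can fail. Unlike classical divergence examples (Tsitsiklis and Van Roy, 1996), the following one has a complete class, and the algorithm collects on-policy data.

**Proposition 1.** *For every $\gamma\in[3/4,1)$ and $A\ge3$, there is a deterministic linear MDP with four states, $A$ actions and dimension 8, and a dataset of six tuples covering an optimal policy with $C=6$, with the following property. Run Stationary Hy-Q from $f^0=0$ over the $[0,1]$-valued linear functions, with any positive sample weights, choosing the least squares solution of minimum norm. With probability at least $1-2\eta N/A$, throughout the first $N$ episodes, every $f^i$ with $i\ge3$ has a greedy policy that is at least $1/4$-suboptimal. For $\eta=0$ this holds forever.*

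*Proof.* At the start state $s_0$, action $\sigma\in\{1,2\}$ pays 0 and leads to $s_\sigma$. Every other action pays $1/2$ and leads to an absorbing state with zero reward. At $s_1$ and $s_2$, all actions lead to the absorbing state. There, action 1 (the *bait*) pays 0, and the other actions pay $1/4$ at $s_1$ and $1/8$ at $s_2$.

This gives eight classes of identical pairs. With $e_1,\dots,e_8$ the standard basis, set
$$\phi(s_0,\sigma)=e_\sigma,\qquad \phi(s_1,1)=12(e_2-e_1)+e_3,\qquad \phi(s_2,1)=12(e_1-e_2)+e_4,$$
and give the other four classes the features $e_5,\dots,e_8$. These vectors are independent, so the MDP is linear and the class is complete. The dataset has one tuple from each of the six classes other than the baits.

Until a bait is played, $f^i$ interpolates $\mathcal Tf^{i-1}$ on those six classes. This determines all parameters except the third and fourth, which are then as close to zero as the range constraint allows. Hence $f^i(s_1,1)$ is $12\big(f^i(s_0,2)-f^i(s_0,1)\big)$ clipped to $[0,1]$, and symmetrically for $s_2$. Since $12\gamma/8\ge1$, induction gives:

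| $i$ | $f^i(s_0,1)$ | $f^i(s_0,2)$ | $f^i(s_1,1)$ | $f^i(s_2,1)$ |
|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 |
| 2 | $\gamma/4$ | $\gamma/8$ | 0 | 1 |
| odd, $\ge3$ | $\gamma/4$ | $\gamma$ | 1 | 0 |
| even, $\ge4$ | $\gamma$ | $\gamma/8$ | 0 | 1 |

For $i\le2$, the greedy policy takes the reward $1/2$. For $i\ge3$, it moves to the state whose bait is currently valued 0, and earns at most $1/4$, while $J^\star=1/2$. A bait is played only if exploration selects the one action at $s_0$ leading to the state whose bait is valued 1, or selects the bait itself. This has probability at most $2\eta/A$ per episode. ∎

### 5.3 Why doesn't the finite-horizon argument work?

Regression controls $f^i-\mathcal Tf^{i-1}$ on the data. The performance of a stationary greedy policy depends instead on $f^i-\mathcal Tf^i$. Finite-horizon Hy-Q avoids this mismatch because, after acting on a function, it next acts on the function that supplied its labels. In Proposition 1, following $f^i$ and then $f^{i-1}$ would expose a bait at once. The stationary policy arrives after the overestimate that attracted it has gone.

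Theorem 1 shows that switching between iterates is not a general remedy. A switching policy does expose the current twin, but it may face exponentially many more. Their errors cancel across time steps, so the occupancy rank does not count them.

## 6 Conclusion

The efficiency of Hy-Q depends on a feature of its rank assumption that the finite-horizon formulation supplies automatically: the rank is bounded at each step, for greedy rules chosen independently at each step. Under discounting, neither half of this suffices, even when both halves are assumed separately. Our results do not explain the behavior of neural implementations, but they suggest collecting some rollouts with successively older target networks. We leave open whether the lower bound under small occupancy rank holds with two actions and $\gamma$ close to one.

## A Proofs for Section 5

**Additional notation.** In the construction, all rewards and values are multiplied by 9. Dividing by 9 gives the instance of Theorem 1. To *terminate* is to move to an absorbing state $\bot$ with zero reward.

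Let $I=\{0,1\}^n$, and let $q$ be a prime in $[5n,10n]$. Identify $i\in I$ with the polynomial over $\mathbb F_q$ that has coefficient vector $i$, and define
$$L(i,j)=9-\frac5q\,\big|\{c\in\mathbb F_q:i(c)=j(c)\}\big| .$$
Distinct polynomials of degree less than $n$ agree at fewer than $n$ points. Hence
$$L(j,j)=4,\qquad 8\le L(i,j)\le9\quad(i\ne j).\tag{1}$$
Also let $\rho_h=8+h/(2k)$, so that $8=\rho_0<\dots<\rho_{k-1}<8.5$.

### A.1 The hard instance

**The MDP** has four parts.

1. *Goal.* At the state $z_0$, the action `stop` pays 8, and each *guess* $i\in I$ pays $9\varphi(i)$. All of these actions terminate. A guess is *correct* if $\varphi(i)=1$.

2. *Decoys.* For $\sigma\in\{1,2\}$, decoy $\sigma$ has an entry state $z_\sigma$ and states $y_{\sigma,i}$ for $i\in I$. Write $L(z_\sigma,j)=9$ and $L(y_{\sigma,i},j)=L(i,j)$. At each state $s$ of the decoy, `stop` pays 8 and terminates. Each *move* $i\in I$ pays 0. It leads to $y_{\sigma,i}$ with probability $L(s,i)/(12\gamma)\le1$, and otherwise terminates.

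3. *Lanes.* For $\ell\in\{0,1,2\}$, lane $\ell$ has states $z_{\ell,k},\dots,z_{\ell,0}$. Here $z_{\ell,0}=z_\ell$, and $z_{\ell,k}$ is the *fork* $u$, shared by all three lanes. For $1\le h\le k$, the *link* $\lambda_{\ell,h}$ is a state-action pair at $z_{\ell,h}$ that pays 0 and leads to $z_{\ell,h-1}$. For $1\le h<k$, the state $z_{\ell,h}$ also has `stop`, which pays $\rho_h\gamma^h$ and terminates.

4. *Start.* The initial state is $x_i$, with $i$ uniform in $I$. It has actions 0 and 1, both paying 0. Action $\kappa(i)$ leads to a *bypass* state $b$, and the other action leads to $u$. The single action at $b$ pays $9\gamma^k$ and terminates.

The expert $\pi^e$ plays $\kappa(i)$ at $x_i$, and $\nu=d^{\pi^e}$.

**Functions on a decoy.** Let $\Theta$ be the set of arrays in $[0,9]^{\mathbb F_q\times\mathbb F_q}$ whose entries are multiples of $2^{-n}$. For $\theta\in\Theta$, let $v_\theta(i)=\frac1q\sum_c\theta_{c,i(c)}$ and
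$$B_\theta(s,\texttt{stop})=8,\qquad B_\theta(s,i)=\frac{L(s,i)\,v_\theta(i)}{12}.$$
Write $B_\star$ for the case $\theta\equiv8$. The array $\theta^j_{c,c'}=9-5\cdot\mathbf 1\{c'=j(c)\}$ satisfies $v_{\theta^j}(i)=L(i,j)$. On decoy $\sigma$, also define
$$G_j(s,a)=B_\star(s,a)-4\cdot\mathbf 1\{s=y_{\sigma,j}\}+\frac{L(s,j)}3\,\mathbf 1\{a=j\}.$$

**The class.** A *word* is a sequence $\omega=(\omega_0,\dots,\omega_k)\in\{0,1,2\}^{k+1}$ in which no two adjacent letters are both 1 or both 2. The class $\mathcal F$ consists of the functions $f=f_{\omega,\theta,j}$ defined below. Here $\omega$ is a word, $\theta\in\Theta$, and $j\in I$, with the requirement that $\varphi(j)=1$ if $\omega_0=0$.

- On decoy $\sigma$, $f$ equals $G_j$ if $\omega_0=\sigma$, equals $B_\theta$ if $\omega_1=\sigma$, and equals $B_\star$ otherwise.
- On guesses, $f(z_0,i)=9\varphi(i)$ if $\omega_0=0$, and $f(z_0,i)=0$ otherwise.
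- On links, $f(\lambda_{\ell,h})=9\gamma^h$ if $\omega_h=\ell$, and $f(\lambda_{\ell,h})=\rho_{h-1}\gamma^h$ otherwise.
- At start states, $f(x_i,a)=9\gamma^{k+1}$.
- On all remaining pairs, $f$ equals the reward.

Thus $\log|\mathcal F|=O(k+nq^2)=O(k+n^3)$. Let $\mathcal F^\circ$ be the subclass with $\omega_0\ne0$. It depends on neither $\varphi$ nor $\kappa$.

### A.2 Supporting lemmas for Theorem 1

We begin with the properties of a single decoy.

**Lemma 1 (Decoy functions).** *The functions $B_\theta$ and $G_j$ take values in $[0,9]$, and:*

1. *`stop` is the unique greedy action of $B_\theta$, and $\mathcal TB_\theta=B_\star$.*
2. *$V_{G_j}(s)=L(s,j)$ at every decoy state, and $\mathcal TG_j=B_{\theta^j}$.*
3. *If $G_j-B_\star$ is extended by zero outside the decoy, then $\mathbb E_{d^\pi}[G_j-B_\star]=0$ for every policy $\pi$.*

*Proof.* For any $g$ that vanishes at $\bot$, the backup on decoy $\sigma$ is
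$$\mathcal Tg(s,\texttt{stop})=8,\qquad \mathcal Tg(s,i)=L(s,i)\,V_g(y_{\sigma,i})/12 .$$
Since $0\le B_\theta(s,i)\le81/12<8$, part 1 follows.

For part 2, first take $s\ne y_{\sigma,j}$. Then $G_j$ assigns 8 to `stop`, assigns $2L(s,i)/3\le6$ to each move $i\ne j$, and assigns $L(s,j)\in[8,9]$ to move $j$. At $s=y_{\sigma,j}$, by (1), it assigns 4 to `stop`, a value in $[4/3,2]$ to each move $i\ne j$, and 0 to move $j$. In both cases the maximum is $L(s,j)$. The backup formula then gives $\mathcal TG_j=B_{\theta^j}$.

For part 3, let $\psi$ be the indicator of $y_{\sigma,j}$. This state is entered only by move $j$ in decoy $\sigma$. So, on the whole MDP,
$$(G_j-B_\star)(s,a)=-4\big(\psi(s)-\gamma\,\mathbb E_{s'\sim P(s,a)}\psi(s')\big).$$
Under any policy, the expected discounted sum of the right side telescopes to $-4\,\mathbb E_{d_0}\psi=0$. ∎

**Lemma 2 (Completeness).** *Assumption 1 holds, $J^\star=9\gamma^{k+1}$, and $\pi^e$ is optimal.*

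*Proof.* Let $f=f_{\omega,\theta,j}$. For $0\le h<k$,
$$V_f(z_{\ell,h})=\begin{cases}9\gamma^h&\text{if }\omega_h=\ell,\\ \rho_h\gamma^h&\text{otherwise.}\end{cases}\tag{2}$$
For $h=0$, this follows from Lemma 1 and $\varphi\not\equiv0$. For $h\ge1$, it follows from $\rho_{h-1}<\rho_h<9$.

At the fork, the link into lane $\omega_k$ gives $V_f(u)=9\gamma^k=V_f(b)$. Therefore $\mathcal Tf(x_i,a)=9\gamma^{k+1}$, whatever $\kappa$ is. Using (2) on the links and Lemma 1 on the decoys, we obtain
$$\mathcal Tf_{\omega,\theta,j}=f_{\omega',\theta^j,w},\qquad\omega'=(0,\omega_0,\dots,\omega_{k-1}),\tag{3}$$
where $w$ is any correct guess. Since $\omega'$ is a word, $\mathcal Tf\in\mathcal F$.

The all-zero word defines a single function, which is a fixed point by (3) and hence equals $Q^\star$. So $J^\star=9\gamma^{k+1}=J(\pi^e)$. ∎

**Lemma 3 (Ranks).** *The occupancy rank is at most $2q^2+3k+1$, and the $k$-piece rank is at most $3k+1$.*

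*Proof.* Let $\chi(s,a)$ be the vector with the following coordinates:

- the indicators of the $3k$ links;
- the indicator of the set of correct guesses;
- for each $\sigma\in\{1,2\}$ and $c,c'\in\mathbb F_q$, the function equal to $\frac{L(s,i)}{12q}\mathbf 1\{i(c)=c'\}$ on the moves $(s,i)$ of decoy $\sigma$, and zero elsewhere.

Then $\|\chi(s,a)\|_1\le1$ for every pair.

Let $\bar f$ be $f$ with any component $G_j$ replaced by $B_\star$. By Lemma 1, $f$ and $\bar f$ have the same mean under every $d^\pi$. For $g,g'\in\mathcal F$, the definitions give $\bar g-\bar g'=\langle\chi,W\rangle$ for a vector $W$ with entries in $[-9,9]$, or in $[-1,1]$ after rescaling. Taking $g'=\mathcal Tf$ and $X(\mu)=\mathbb E_\mu\chi$ proves the first claim.

For the second claim, note that $\lambda_{\sigma,h}$ is greedy only if $\omega_h=\sigma$, and a move at $z_\sigma$ is greedy only if $\omega_0=\sigma$. To make its first move, a policy must take $\lambda_{\sigma,k},\dots,\lambda_{\sigma,1}$ at times $1,\dots,k$, and then move at $z_\sigma$ at time $k+1$. No word has $\sigma\in\{1,2\}$ in two adjacent positions, so the policy's function must change $k$ times.

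Hence no policy in $\Pi_k$ ever makes a move or visits a state $y_{\sigma,i}$. On all other pairs, $g-g'$ is a combination of the first $3k+1$ coordinates of $\chi$, with the same bound on the coefficients. ∎

We next show that regression reveals almost nothing about $\varphi$. Given a set $D$ of state-action pairs, call $j\in I$ *fresh* if $D$ contains no move $j$ and no pair at $y_{1,j}$ or $y_{2,j}$. At least $2^n-2|D|$ indices are fresh.

**Lemma 4 (Twins).** *Suppose $D$ contains no correct guess and $2|D|<2^n$. Consider any loss that depends only on a function's values on $D$. Its minimum over $\mathcal F$ is attained in $\mathcal F^\circ$. Moreover, the fraction of minimizers outside $\mathcal F^\circ$ is at most $1/(2^n-2|D|)$.*

*Proof.* Take $f\notin\mathcal F^\circ$, with word $(0,\omega_1,\dots,\omega_k)$ and array $\theta$. Let $\sigma$ be the least element of $\{1,2\}\setminus\{\omega_1\}$, so that $f=B_\star$ on decoy $\sigma$. For fresh $j$, define
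$$f^{(j)}=f_{(\sigma,\omega_1,\dots,\omega_k),\theta,j}\in\mathcal F^\circ .$$
This function differs from $f$ only on correct guesses, on moves $j$, and at $y_{\sigma,j}$. So it agrees with $f$ on $D$.

The map $(f,j)\mapsto f^{(j)}$ is injective. Indeed, $y_{\sigma,j}$ is the only decoy state where $f^{(j)}$ values `stop` at 4, and undoing the changes recovers $f$. Thus each minimizer outside $\mathcal F^\circ$ has its own set of at least $2^n-2|D|$ minimizers inside $\mathcal F^\circ$. ∎

The last lemma shows that a successful learner must find a correct guess.

**Lemma 5 (Extraction).** *Fix $\varphi$. Suppose a learner is successful for every $\kappa$ and uses at most $\tau$ offline samples and simulator queries. Draw $\kappa$ uniformly, run the learner, and run its policy for one test episode of $k+2$ steps. The test episode makes a correct guess with probability at least $0.13-\tau2^{-n-1}$.*

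*Proof.* The class does not depend on $\kappa$, and each sample reveals $\kappa$ at no more than one point. With probability at least $1-\tau2^{-n}$, the test episode starts at a state where $\kappa$ has not been revealed. Its value there is a fair coin independent of the policy. So the episode reaches $u$ with probability at least $\frac12-\tau2^{-n-1}$.

Every episode collects at most one nonzero reward, and its discounted return is at most $9\gamma^{k+1}=J^\star$. If it reaches $u$ and makes no correct guess, its return is at most $8.5\gamma^{k+1}$. Let $p$ be the probability of this event given $\hat\pi$ and $\kappa$. After rescaling,
$$J^\star-J(\hat\pi)\ge p\,\gamma^{k+1}/18\ge p\,\gamma^k/24 .$$
So $p\le0.12$ whenever the learner succeeds, and $\mathbb Ep\le0.25+0.12=0.37$. Guesses can occur only at time $k+1$, so subtracting gives the claim. ∎

### A.3 Proof of Theorem 1

Lemmas 2 and 3 give the structural properties.

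**Part (a).** Let $\varphi$ be the indicator of a uniformly random $w\in I$, and let $\kappa$ be uniform. We allow the oracle to reveal the entire function it returns. Suppose a successful learner has cost $\tau<2^n/40$.

Consider a *null experiment* in which every guess pays 0 and the oracle returns a uniformly random minimizer within $\mathcal F^\circ$. The learner is halted if it exceeds cost $\tau$. This experiment, including its test episode, is independent of $w$. It involves at most $\tau+1$ guesses, counting those in oracle queries. So it involves $(z_0,w)$ with probability at most $(\tau+1)2^{-n}$.

Couple the real and null experiments. Until $(z_0,w)$ is used, their offline samples and simulator answers have the same law. By Lemma 4, each real oracle answer lies in $\mathcal F^\circ$ except with probability at most $2^{1-n}$. Conditioned on lying there, it has the law of the null answer.

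The real test episode therefore makes a correct guess with probability at most $(3\tau+1)2^{-n}$. Lemma 5 then gives $3.5\tau+1\ge0.13\cdot2^n$. This is false for $\tau<2^n/40$ and $n\ge5$.

**Part (b).** Encode a function by $(\omega,\theta,j)$. Validity of an encoding and the function's values are computable in polynomial time. So are greedy actions: the proof of Lemma 1 gives them on the decoys, and at $z_0$ one takes $j$ if $\omega_0=0$ and `stop` otherwise. All other states have at most three actions.

Consider a regression problem on a set of pairs $D$. If $D$ contains a correct guess, we have a satisfying assignment. If $2|D|\ge2^n$, we can find one by exhaustive search in time polynomial in the input. In these two cases we optimize over all words. Otherwise, Lemma 4 lets us restrict to $\omega_0\ne0$.

Enumerate the choices of $(\omega_0,\omega_1)$. For each one, the loss is a constant plus three parts that can be minimized separately.

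- *The index $j$, when $\omega_0\neq0$.* All fresh indices give the same loss, so at most $2|D|+1$ candidates need checking.
- *The letters $\omega_2,\dots,\omega_k$.* The loss on the links at height $h$ depends only on $\omega_h$, and the constraints involve only adjacent letters. Dynamic programming finds the optimum.
- *The array $\theta$.* Over the box $[0,9]^{q^2}$, this is a convex quadratic program with rational data. Such programs are solvable exactly in polynomial time (Kozlov et al., 1979). Rounding to $\Theta$ changes each rescaled value by at most $2^{-n}/12$, and hence changes the loss by less than $2^{-n}$.

So regression takes polynomial time.

Now suppose a successful learner runs in time $\tau=\mathrm{poly}(|\varphi|)$. Given any formula $\varphi$, solve it by exhaustive search if $2^n<100\tau$. Otherwise simulate the experiment of Lemma 5, enforcing the time bounds on the learner and its policy, and sampling each value of $\kappa$ when it is first needed.

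The simulation needs no satisfying assignment. The expert data depend only on $\kappa$, and rewards require only evaluating $\varphi$. All probabilities are rational and can be sampled with negligible error. If $\varphi$ is satisfiable, the test episode produces a satisfying assignment with probability at least $0.12$, and we can verify it. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

**Remark 2 (Transfer coefficients).** The lower bound also holds when *every* policy has a bounded transfer coefficient in the sense of Song et al. If $f\ne Q^\star$, its word is not constant, so $\omega_h\ne\omega_{h-1}$ for some $h$. By (3), its rescaled Bellman residual at the link $\lambda_{\omega_h,h}$ is at least $\gamma^k/18$. For $\nu'$ uniform on the links, it follows that
$$\|f-\mathcal Tf\|_\infty\le18\sqrt{3k}\,\gamma^{-k}\,\|f-\mathcal Tf\|_{2,\nu'}\qquad\text{for all }f\in\mathcal F .$$
The learners in Theorem 1 can already sample from $\nu'$ with the simulator.

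### A.4 Proof of Theorem 2

For any policy $\pi$ and any $f_0,\dots,f_k\in\mathcal F$, telescoping gives
$$J(\pi)-\mathbb E_{d_0}V_{f_0}=\sum_{t<k}\gamma^t\,\mathbb E_{d_t^\pi}\big[\mathcal Tf_{t+1}(s,a)-V_{f_t}(s)\big]+R,\tag{4}$$
where $R=\mathbb E\sum_{t\ge k}\gamma^tr_t-\gamma^k\,\mathbb EV_{f_k}(s_k)$. Both terms of $R$ lie in $[0,\gamma^k]$, so $|R|\le\gamma^k$. Also $V_{f_t}(s)\ge f_t(s,a)$, with equality for greedy actions.

We will use the following consequence of low rank. Suppose that $\mu^1,\dots,\mu^m$ belong to a family of rank at most $d$. Suppose also that each $\Delta^i$ has the form $g-\mathcal Tf$ and satisfies $\sum_{j<i}\mathbb E_{\mu^j}(\Delta^i)^2\le\beta$. Then
$$\sum_{i\le m}|\mathbb E_{\mu^i}\Delta^i|\le\sqrt{2md(\beta+d)\log(1+m/d)} .\tag{5}$$
To see this, let $X^i,W^i$ be the corresponding vectors and let $\Sigma_i=\mathrm{Id}+\sum_{j<i}X^j(X^j)^\top$. Jensen's inequality gives $\|W^i\|^2_{\Sigma_i}\le\beta+d$. The elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4) states that $\sum_i\|X^i\|^2_{\Sigma_i^{-1}}\le2d\log(1+m/d)$ for vectors of norm at most one. Cauchy–Schwarz now gives (5).

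**Part (a).** Let $\Delta_t^i=f_t^i-\mathcal Tf_{t+1}^i$. For each $t<k$, apply Lemma 6 below with failure probability $\delta/k$ to the offline tuples followed by the step-$t$ online tuples. Since $\mathcal Tf^i_{t+1}\in\mathcal F$ and the regression error is at most 1,
$$m\,\mathbb E_\nu(\Delta_t^i)^2+\sum_{j<i}\mathbb E_{d_t^{\pi^j}}(\Delta_t^i)^2\le4+\beta/2\le\beta .$$
Applying (4) to $\pi^e$ and to $\pi^i$ and subtracting, we get
$$J(\pi^e)-J(\pi^i)\le2\gamma^k+\sum_{t<k}\gamma^t\Big(\mathbb E_{d_t^{\pi^e}}|\Delta_t^i|+\big|\mathbb E_{d_t^{\pi^i}}\Delta_t^i\big|\Big).$$
Coverage gives $\gamma^td_t^{\pi^e}\le C\nu/(1-\gamma)$, so
$$\gamma^t\,\mathbb E_{d_t^{\pi^e}}|\Delta_t^i|\le\sqrt{\frac{C\beta}{(1-\gamma)m}} .$$
Since $\pi^i\in\Pi_k$, inequality (5) bounds the sum over $i$ of the remaining term for each $t$. Averaging over $i$ proves (a).

**Part (b).** Either rank assumption bounds the rank of $\{d^\pi:\pi\in\Pi_1\}$ by $d$. For the $k$-piece rank, this follows by averaging $X(d_t^\pi)$ over $t$.

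The left side of Lemma 6 is nonnegative. Taking $f=Q^\star$ there shows that the min-max objective at $Q^\star$ is at most $\beta/8$. Hence $\mathcal L(f^i;f^i)-\mathcal L(\mathcal Tf^i;f^i)\le\beta/8$. With $\Delta^i=f^i-\mathcal Tf^i$, the same lemma gives
$$m\,\mathbb E_\nu(\Delta^i)^2+\sum_{j<i}\mathbb E_{d^{\pi^j}}(\Delta^i)^2\le\beta .$$
Taking every $f_t=f^i$ in (4) and letting the number of steps tend to infinity yields
$$(1-\gamma)\big(J(\pi^e)-J(\pi^i)\big)\le\mathbb E_{d^{\pi^e}}|\Delta^i|+\big|\mathbb E_{d^{\pi^i}}\Delta^i\big| .$$
The first term is at most $\sqrt{C\beta/m}$, and (5) bounds the sum of the second terms. ∎

## B Auxiliary Lemmas

The following least squares bound is standard. We include a proof for completeness.

**Lemma 6.** *Suppose Assumption 1 holds. Let tuples be drawn in sequence, with $(s_j,a_j)\sim\mu_j$ given the past, and let $\mathcal L_N$ be the loss on the first $N$ tuples. With probability at least $1-\delta$, for all $N$ and all $f,g\in\mathcal F$,*
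$$\sum_{j\le N}\mathbb E_{\mu_j}(g-\mathcal Tf)^2\le4\big[\mathcal L_N(g;f)-\mathcal L_N(\mathcal Tf;f)\big]+16\log(|\mathcal F|^2/\delta).$$

*Proof.* Fix $f$ and $g$. For one tuple, let $\Delta=(g-\mathcal Tf)(s,a)\in[-1,1]$ and $\xi=r+\gamma V_f(s')-\mathcal Tf(s,a)$. The excess loss is $Z=\Delta^2-2\Delta\xi$. Given $(s,a)$, the variable $\xi$ has mean zero and lies in an interval of length at most 2. Hoeffding's lemma gives
$$\mathbb E[e^{-Z/4}\mid s,a]\le e^{-\Delta^2/8}\le1-\Delta^2/16 .$$
Therefore $\exp\big(\sum_{j\le N}(\mathbb E_{\mu_j}\Delta^2/16-Z_j/4)\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $|\mathcal F|^2/\delta$ with probability at most $\delta/|\mathcal F|^2$. A union bound over $(f,g)$ completes the proof. ∎
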